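\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Sharp Safety Margins for Hard Infection Caps in the Ross-Macdonald Model with a General Infectious Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Set-based studies of the Ross-Macdonald model use algebraic inequalities to decide whether infection caps can be kept by some fumigation schedule, or by all of them. These inequalities assume an exponential human infectious period, and we determine how far they extend to other distributions with the same mean. The condition for some schedule remains exact. The condition for all schedules does not, because extra fumigation can cause a rebound. Suppose minimal fumigation leaves a reproduction number $R>1$ and an endemic human prevalence $p$. We prove that no schedule started at this equilibrium lifts prevalence above $1-e^{-p/(1-p)}$, which is at most $1.2985\,p$. For each $p$, no lower cap serves all parameters and distributions, whichever infected initial state is chosen. No margin is needed if $Rp\leq1$, or if the survival function of the infectious period is completely positive. These are the weakest such conditions on the equilibrium alone and on the distribution alone.
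\end{abstract}

\begin{keyword}
State Constraints, Epidemic, Infection Cap, Admissible Set, Maximal Robust Positively Invariant Set (MRPI), Volterra Equation
\end{keyword}

\end{frontmatter}

\section{Introduction}

Compartmental models with a constant recovery rate assume that the infectious period is exponentially distributed. Models with other distributions have a long history, see for example \cite{CY73} and \cite{HvdD95}. They often have the same equilibria but different transients, see \cite{Lloyd01} and \cite{WRK05}.

Transients matter when interventions vary in time. \cite{HOL20} showed that suspending vector control can release outbreaks above the endemic level. In their models, this happens because population immunity declines during the campaign.

Hard caps on the infected population have been studied with set-based methods. \cite{DLS16} found the viability kernel, or \emph{admissible set}, of the Ross-Macdonald model with fumigation as the input. \cite{EALS20} used the barrier theory of \cite{DDL13} to add a cap on mosquitoes and to construct the \emph{maximal robust positively invariant set} (MRPI), from which every fumigation schedule respects the caps. They gave algebraic inequalities for the \emph{viable} case, which concerns the admissible set, and for a new \emph{comfortable-viable} case, which concerns the MRPI. Related work treats cooperative models, \cite{BGV18}, uncertain transmission rates, \cite{SDL19}, and SIR and SEIR models, \cite{ELS21}. All of these are ordinary differential equation models. We know of no corresponding result for a general infectious period.

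In this paper we keep the model of \cite{EALS20} but give the human infectious period an arbitrary distribution. Although there is no immunity, extra fumigation can now do harm. A campaign leaves a gap in the infections, and hence a later gap in the recoveries, during which cases accumulate. We find the largest possible size of this effect.

Let $R>1$ and $p$ be the reproduction number and the endemic human prevalence under minimal fumigation. We establish the following.
\begin{itemize}
\item The inequalities that separate the viable case from the desperate one are exact for every distribution.
\item The comfortable-viable inequalities are exact for every distribution if $Rp\leq1$, and in particular if $R\leq2$. Every equilibrium with $Rp>1$ belongs to a system for which they fail.
\item For a given distribution, they are exact for all parameters if and only if its survival function is \emph{completely positive}. Among distributions whose standard deviation is at most the mean, only the exponential qualifies.
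\item They always become sufficient if the equilibrium levels are multiplied by $\rho=1.2984\ldots$, and no smaller factor has this property. More precisely, the least human cap that serves all systems with a given $p$ is $1-e^{-p/(1-p)}$.
\end{itemize}
The examples that prove sharpness have fast mosquito dynamics and a wide range of fumigation rates.

Two ingredients are classical. Complete positivity, and its use for comparing solutions of Volterra equations, are due to \cite{CN81}; see also \cite{FL23}. For a prescribed constant force of infection, $p$ and $1-e^{-p/(1-p)}$ are the blocking probabilities of counters of types I and II, see \cite{Feller71}. Our difficulty is that the force is not prescribed: a rebound infects more mosquitoes, which feed the rebound. We control this feedback with a maximum principle for the incidence (Lemma~\ref{lem_inc}).

Section~\ref{sec_summary} collects background material. Section~\ref{sec_analysis} contains the analysis, with the main results in Subsection~\ref{subsec_char}. Two examples follow in Section~\ref{sec_examples}. Section~\ref{sec_management} draws consequences for fumigation policy, and Section~\ref{sec_conclusion} concludes.

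\section{Summary of the Exponential Case and of Resolvent Kernels}\label{sec_summary}

The model of \cite{EALS20} is
\begin{equation}\label{eq_ode}
\begin{split}
\dot x_1&=A_mx_2(1-x_1)-ux_1,\\
\dot x_2&=A_hx_1(1-x_2)-\gamma x_2,
\end{split}
\end{equation}
where $x_1$ and $x_2$ are the infected proportions of mosquitoes and humans. We take $A_m,A_h,\gamma>0$. An \emph{input} is a measurable function $u$ with values in $[u_{\min},u_{\max}]$, where $0<u_{\min}<u_{\max}$. The constraints are $x_i(t)\leq\bar x_i$, with caps $\bar x_i\in\,]0,1]$. Inequalities between vectors are componentwise. Define
\[
x_1^*(u)\triangleq\frac{A_mA_h-\gamma u}{A_h(A_m+u)},\quad
x_2^*(u)\triangleq\frac{A_mA_h-\gamma u}{A_m(A_h+\gamma)}.
\]
When $A_mA_h>\gamma u$, this is the endemic equilibrium for the constant input $u$. Up to cases of equality, and counting the comfortable case with the comfortable-viable one, the inequalities of \cite{EALS20} say that the admissible set (resp.\ the MRPI) contains a nonzero state if and only if
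\begin{align}
\bar x&\geq x^*(u_{\max})\label{cond_A}\\
\big(\text{resp.}\quad\bar x&\geq x^*(u_{\min})\big).\label{cond_M}
\end{align}

Let the infectious period be a random variable $T>0$ with mean $1/\gamma$, and let $P(a)\triangleq\mathrm{Prob}(T>a)$. Then $P$ is nonincreasing and right-continuous, $P(0)=1$, and $\int_0^\infty P=1/\gamma$. We write $(f*h)(t)\triangleq\int_0^tf(t-s)h(s)\,ds$, and $\hat f(\sigma)$ for the Laplace transform of $f$.

For $\lambda>0$, the \emph{resolvent} $r_\lambda$ is the unique locally bounded solution of $r_\lambda+\lambda P*r_\lambda=\lambda P$. It is right-continuous because $P*r_\lambda$ is continuous. For locally bounded $y$ and $F$ we have, see \cite[Ch.~2]{GLS90},
\begin{equation}\label{eq_res}
y+\lambda P*y=P*F\quad\Longleftrightarrow\quad y=\lambda^{-1}r_\lambda*F.
\end{equation}

\begin{definition}
$P$ is \emph{completely positive} if $r_\lambda\geq0$ for every $\lambda>0$.
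\end{definition}

In this case $0\leq r_\lambda\leq\lambda P$, and so
\begin{equation}\label{eq_mass}
\hat r_\lambda=\frac{\lambda\hat P}{1+\lambda\hat P},\qquad
\int_0^\infty r_\lambda=\frac{\lambda}{\lambda+\gamma}.
\end{equation}
The further requirement $\int_0^tr_\lambda\leq1$ of \cite{CN81} is therefore automatic. Every positive, log-convex $P$ is completely positive, see \cite{Miller68} and \cite[Lemma~2.1]{FL23}. This includes all mixtures of exponential distributions.

\section{Analysis of the Model with a General Infectious Period}\label{sec_analysis}

\subsection{The model and its sets}

With $j$ denoting the human incidence, we consider for $t\geq0$:
\begin{equation}\label{eq_model}
\begin{split}
\dot x_1&=A_mx_2(1-x_1)-ux_1,\\
x_2(t)&=\int_{-\infty}^tP(t-s)j(s)\,ds,\\
j&=A_hx_1(1-x_2).
\end{split}
\end{equation}
For $P(a)=e^{-\gamma a}$ this is \eqref{eq_ode}. A \emph{state} consists of $x_1(0)\in[0,1]$ and a bounded measurable past incidence $j\geq0$ on $]-\infty,0[$ for which $x_2(0)\leq1$. It is \emph{infected} if $x(0)\neq0$. The past acts only through
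\[
\varphi(t)\triangleq\int_{-\infty}^0P(t-s)j(s)\,ds,
\]
since $x_2=\varphi+P*j$. From $x_2(t)=\E\int_{t-T}^tj$ we see that $x_2$ is Lipschitz, with
\begin{equation}\label{eq_deriv}
\dot x_2(t)=j(t)-\E\,j(t-T)\quad\text{for almost all }t.
\end{equation}
The usual contraction argument gives a unique solution for each state and input. It stays in $[0,1]^2$, the upper bound on $x_2$ following from $\dot x_2\leq A_h(1-x_2)$.

\begin{definition}
The \emph{admissible set} $\A$ (resp.\ the \emph{MRPI} $\M$) consists of the states from which some input (resp.\ every input) gives $x(t)\leq\bar x$ for all $t\geq0$. Either set is \emph{nondegenerate} if it contains an infected state, and \emph{degenerate} otherwise.
\end{definition}

The equilibria do not depend on $P$. We introduce
\begin{gather*}
R\triangleq\frac{A_mA_h}{\gamma u_{\min}},\quad
(q,p)\triangleq x^*(u_{\min}),\quad
\kappa\triangleq\frac{u_{\min}}{A_m},\\
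V(y)\triangleq\frac{y}{y+\kappa},\qquad
g(y)\triangleq A_hV(y)(1-y).
\end{gather*}
Every input satisfies
\begin{equation}\label{eq_mosq}
\dot x_1\leq A_m(x_2+\kappa)\big(V(x_2)-x_1\big).
\end{equation}
Consequently, if $x_1(0)\leq V(c)$, then
\begin{equation}\label{eq_V}
x_2\leq c\text{ on }[0,\tau]\ \Longrightarrow\ x_1\leq V(c)\text{ on }[0,\tau].
\end{equation}
The function $A_h/g(y)=\kappa/y+(1+\kappa)/(1-y)$ is strictly convex. Hence $g$ increases strictly up to a point $\alpha\in\,]0,\frac12[$ and decreases strictly afterwards, where
\begin{equation}\label{eq_alpha}
\begin{gathered}
\kappa=\frac{\alpha^2}{1-2\alpha},\qquad 1+\kappa=\frac{(1-\alpha)^2}{1-2\alpha},\\
g(\alpha)=A_h(1-2\alpha).
\end{gathered}
\end{equation}

Suppose $R>1$. Then $q=V(p)$, and the strictly decreasing function $g(y)/y$ equals $\gamma$ at $y=p$. With $z\triangleq p/(1-p)$ we have
\begin{equation}\label{eq_z}
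\begin{gathered}
\frac{A_h}{\gamma}=\frac{p+\kappa}{1-p}=\kappa+(1+\kappa)z,\\
R=\frac1{(1-p)(1-q)}.
\end{gathered}
\end{equation}
Both $Rp\leq1$ and $p\leq\alpha$ are equivalent to $p^2\leq\kappa(1-2p)$, so
\begin{equation}\label{eq_Rp}
Rp\leq1\quad\Longleftrightarrow\quad p\leq\alpha.
\end{equation}
By $\xi^*$ we mean the equilibrium state, which has $x_1(0)=q$ and past incidence $\gamma p$. Solutions from $\xi^*$ are extended by $x(t)=(q,p)$ for $t<0$. Finally, let
\[
p^+\triangleq1-e^{-z},\qquad
\rho\triangleq\max_{s>0}\frac{(1+s)(1-e^{-s})}{s}.
\]
Then $p<p^+\leq\rho p$. The maximum is attained where $e^s=1+s+s^2$, that is at $s=1.793\ldots$, and $\rho=1.2984\ldots$.

\subsection{Bounds along solutions}

We begin with a lower bound, valid for all parameters and every $P$.

\begin{lem}\label{lem_lower}
Let $i\in\{1,2\}$. Suppose a solution from an infected state satisfies $u(t)\leq u_0$ and $x_i(t)\leq c$ for all $t\geq0$. Then $c\geq x_i^*(u_0)$.
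\end{lem}
\begin{pf}
We may assume $c<1$. If $x_2\equiv0$, then $x_1(0)>0$, so $j>0$ near $0$ and $x_2\not\equiv0$ after all. If $x_1\equiv0$, then the first equation of \eqref{eq_model} gives $x_2\equiv0$. Thus $\hat x_1(\sigma)>0$ for $\sigma>0$. With $W$ the Laplace transform of $x_1x_2$, \eqref{eq_model} yields
\[
(\sigma+u_0)\hat x_1\geq A_m(\hat x_2-W),\quad
\hat x_2\geq A_h\hat P\,(\hat x_1-W).
\]
If $i=2$, then $W\leq c\hat x_1$. Eliminating $\hat x_2$ and dividing by $\hat x_1$ gives
\[
\sigma+u_0+A_mc\geq A_mA_h\hat P(\sigma)(1-c).
\]
If $i=1$, then $W\leq c\hat x_2$, and in the same way
\[
(\sigma+u_0)\big(1+A_h\hat P(\sigma)c\big)\geq A_mA_h\hat P(\sigma)(1-c).
\]
As $\sigma\downarrow0$ we have $\hat P(\sigma)\to1/\gamma$, and these inequalities become $c\geq x_2^*(u_0)$ and $c\geq x_1^*(u_0)$, respectively.
\end{pf}

In the next three lemmas $R>1$, the initial state is $\xi^*$, and the input is arbitrary.

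\begin{lem}\label{lem_inc}
Let $J\geq\gamma p$. If $g(x_2)\leq J$ on $[0,\tau]$, then $j\leq J$ on $]-\infty,\tau]$.
\end{lem}
\begin{pf}
We have $j=\gamma p$ on $]-\infty,0]$. Suppose the maximum $J_1$ of $j$ on $]-\infty,\tau]$ exceeds $J$, and let it be attained at $t_1>0$. At that time $j>g(x_2)$, which means that $x_2<1$ and $x_1>V(x_2)$. By \eqref{eq_mosq} there is an $\eta>0$ such that $\dot x_1(1-x_2)\leq-\eta$ almost everywhere in a left neighbourhood of $t_1$. By \eqref{eq_deriv}, $\dot x_2\geq j-J_1$ there. Hence
\[
\frac{1}{A_h}\frac{dj}{dt}=\dot x_1(1-x_2)-x_1\dot x_2\leq-\eta+(J_1-j).
\]
The right-hand side is negative close to $t_1$. The Lipschitz function $j$ therefore decreases strictly just before reaching its maximum, which is impossible.
\end{pf}

\begin{rem}
The number $g(x_2)$ is the incidence that would prevail if the mosquitoes were at equilibrium under $u_{\min}$. Because mosquitoes lag behind humans, $j(t)$ may exceed $g(x_2(t))$. Lemma~\ref{lem_inc} says that the lag cannot produce a new record.
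\end{rem}

\begin{lem}\label{lem_nomargin}
If $Rp\leq1$, or if $P$ is completely positive, then $x_2(t)\leq p$ for all $t$.
\end{lem}
\begin{pf}
Otherwise $x_2$ reaches some level $c\in\,]p,1[$ for the first time at $\tau>0$.

Suppose $Rp\leq1$ and let $J=\max_{[0,c]}g$. By \eqref{eq_Rp}, $g\leq g(p)=\gamma p$ on $[0,p]$, while $g(y)<\gamma y$ for $y>p$. Thus $\gamma p\leq J<\gamma c$. Lemma~\ref{lem_inc} gives $x_2(\tau)\leq J/\gamma<c$, a contradiction.

Suppose instead that $P$ is completely positive. Let $\lambda=A_hV(c)$ and $y=x_2-p$, so that $y=P*(j-\gamma p)$. By \eqref{eq_V}, $j\leq\lambda(1-x_2)$ on $[0,\tau]$. On this interval $y+\lambda P*y=P*F$, with
\[
F=j-\gamma p+\lambda y\leq\lambda(1-p)-\gamma p.
\]
The constant on the right is positive because $\lambda>A_hq$. From \eqref{eq_res} and \eqref{eq_mass},
\[
x_2(\tau)\leq p+\frac{\lambda(1-p)-\gamma p}{\lambda+\gamma}=\frac{\lambda}{\lambda+\gamma}.
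\]
This is less than $c$, since $\lambda(1-c)=g(c)<\gamma c$, and we again have a contradiction.
\end{pf}

\begin{lem}\label{lem_margin}
For every $P$, we have $x_2(t)\leq p^+$ for all $t$.
\end{lem}
\begin{pf}
By Lemma~\ref{lem_nomargin} and \eqref{eq_Rp} we may assume $\alpha<p$. It then suffices to consider a time $t$ at which $y\triangleq x_2(t)>\alpha$. Lemma~\ref{lem_inc} with $J=g(\alpha)$, and \eqref{eq_V} with $c=1$, give at all times
\begin{equation}\label{eq_two}
j\leq A_h(1-2\alpha),\qquad j\leq\frac{A_h}{1+\kappa}(1-x_2).
\end{equation}
For $s\leq t$ consider the humans infected by time $s$ whose infection lasts until time $t$:
\[
C(s)\triangleq\int_{-\infty}^sP(t-a)j(a)\,da.
\]
We have $C(-\infty)=0$ and $C(t)=y$. Also $C(s)\leq x_2(s)$, because $P$ is nonincreasing. Choose $s_0<t$ with $C(s_0)=\alpha$. The first bound in \eqref{eq_two} gives
\[
\frac{\alpha}{1-2\alpha}\leq A_h\int_{-\infty}^{s_0}P(t-s)\,ds.
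\]
The second gives $(1+\kappa)\dot C(s)\leq A_hP(t-s)(1-C(s))$. Hence $y<1$ and
\[
(1+\kappa)\ln\frac{1-\alpha}{1-y}\leq A_h\int_{s_0}^tP(t-s)\,ds.
\]
Now $\ln(1-\alpha)\geq-\alpha/(1-\alpha)$, so by \eqref{eq_alpha}
\[
\frac{\alpha}{1-2\alpha}+(1+\kappa)\ln(1-\alpha)\geq\frac{\alpha-\alpha(1-\alpha)}{1-2\alpha}=\kappa.
\]
Adding the two integral inequalities and using \eqref{eq_z}, we obtain
\[
\kappa+(1+\kappa)\ln\frac1{1-y}\leq\frac{A_h}{\gamma}=\kappa+(1+\kappa)z.
\]
Therefore $y\leq1-e^{-z}$.
\end{pf}

\subsection{Fast mosquito dynamics}

To show that $\M$ is degenerate we must break a cap from every infected state. We do so in a limit where fumigation imposes an arbitrary ceiling $w(t)$ on $x_1$.

Fix $P$ and $p\in\,]0,1[$, and take positive sequences $\kappa_n\to\kappa\in[0,\infty[$ and $c_n\to c<1$. For large $n$, let $\Sigma_n$ be the system \eqref{eq_model} with
\begin{gather*}
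A_m=n,\qquad A_h=\Lambda_n\triangleq\gamma\frac{p+\kappa_n}{1-p},\\
u_{\min}=n\kappa_n,\qquad u_{\max}=n^2,\qquad\bar x=(1,c_n).
\end{gather*}
Each $\Sigma_n$ has $R>1$ and $x_2^*(u_{\min})=p$. Let $\Lambda=\lim\Lambda_n$. When $\kappa=0$ we interpret $V$ as the constant $1$.

\begin{lem}\label{lem_fast}
Suppose the MRPI of $\Sigma_n$ is nondegenerate for infinitely many $n$. Then there is a continuous function $\varphi$, with $0\leq\varphi(t)\leq\Lambda\int_t^\infty P$, that has the following property. For every step function $w:[0,\infty[\,\to\,]0,1]$ with finitely many jumps, the equation
\begin{equation}\label{eq_red}
y=\varphi+P*k,\qquad k=\Lambda\min\{w,V(y)\}(1-y),
\end{equation}
has a unique continuous solution with values in $[0,1]$, and $0<y(t)\leq c$ for all $t\geq0$.
\end{lem}
\begin{pf}
For each such $n$, take an infected state in $\M$, let $B_n$ bound its past incidence, and apply $u_{\min}$. Once $x_1$ is positive it remains so, and thus all late states are infected. By Lemma~\ref{lem_lower} there are arbitrarily late times at which $x_2\geq p/2$. Choose such a time $t_n$ with
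\[
B_nP(t_n)\leq1,\qquad B_n\int_{t_n}^\infty P\leq1/n.
\]
The state at $t_n$ is again in $\M$, and we make it the initial state. Its function $\varphi_n\geq0$ satisfies $\varphi_n(0)\geq p/2$ and
\[
\varphi_n(t)\leq\Lambda_n\int_t^\infty P+\frac1n,\qquad|\dot\varphi_n|\leq\Lambda_n+1.
\]
The last bound follows from $\dot\varphi_n(t)=-\E[j(t-T)\mathbf 1_{T>t}]$. By the Arzel\`a-Ascoli theorem, a subsequence converges locally uniformly to a function $\varphi$ with the stated bounds.

Given $w$, apply the feedback
\[
u=n\max\{\kappa_n,\;x_2(1-w)/w\}.
\]
It is Lipschitz in $x_2$, and takes values in $[u_{\min},u_{\max}]$ for large $n$. It thus generates an input, and so $x_2\leq c_n$. The functions $x_2=\varphi_n+P*j$ have a common Lipschitz constant. Along a further subsequence they converge locally uniformly to some $y\leq c$ with $y(0)\geq p/2$. Let $\tau\leq\infty$ be the first zero of $y$.

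Wherever $x_2>0$, the closed loop satisfies
\[
\dot x_1=\frac{nx_2}{W_n}(W_n-x_1),\quad
W_n\triangleq\min\Big\{w,\frac{x_2}{x_2+\kappa_n}\Big\}.
\]
Take an interval $[t_0,t_1]\subset[0,\tau[$ on which $w$ is constant. There $x_2\geq\delta>0$ for large $n$, and the functions $W_n\leq1$ have a common Lipschitz constant $L$. Hence
\[
|x_1(t)-W_n(t)|\leq e^{-n\delta(t-t_0)}+L/(n\delta)
\]
on this interval. It follows that $x_1\to\min\{w,V(y)\}$ almost everywhere on $[0,\tau[$. By dominated convergence, $y$ solves \eqref{eq_red} on $[0,\tau[$.

On this interval $k>0$, and $P$ is positive near $0$. A finite $\tau$ would therefore give $y(\tau)\geq(P*k)(\tau)>0$, so $\tau=\infty$. Uniqueness on every interval $[0,t]$ follows from Gronwall's inequality, since $k$ is Lipschitz in $y\in[0,1]$.
\end{pf}

\subsection{Characterisation of the sets}\label{subsec_char}

The boundary of the desperate case does not depend on the distribution.

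\begin{prop}\label{prop_A}
For every $P$, the set $\A$ is nondegenerate if and only if \eqref{cond_A} holds. If $R\leq1$, then $\M$ is nondegenerate for all caps.
\end{prop}
\begin{pf}
Necessity of \eqref{cond_A} is Lemma~\ref{lem_lower} with $u_0=u_{\max}$. If \eqref{cond_A} holds and $A_mA_h>\gamma u_{\max}$, then the endemic equilibrium for $u_{\max}$ lies in $\A$.

It remains to treat inputs with $\gamma u(t)\geq A_mA_h$ for all $t$. Start from zero past incidence and $x_1(0)=\varepsilon<\frac12$. While $x_1\leq2\varepsilon$ we have $x_2\leq2\varepsilon A_h/\gamma$, and so
\[
\dot x_1\leq\frac{A_mA_h}{\gamma}\big(2\varepsilon(1-x_1)-x_1\big).
\]
This is negative near $x_1=2\varepsilon$, so that level is never reached. Both caps hold if $\varepsilon$ is small.
\end{pf}

\begin{thm}\label{thm_pos}
Consider \eqref{eq_model} with $R>1$.
\begin{itemize}
\item[(i)] For every $P$, if $\M$ is nondegenerate then \eqref{cond_M} holds.
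\item[(ii)] If $Rp\leq1$, or if $P$ is completely positive, then \eqref{cond_M} implies $\xi^*\in\M$.
\item[(iii)] For every $P$, if $\bar x\geq(V(p^+),p^+)$ then $\xi^*\in\M$. In particular, this holds if $\bar x_i\geq\min\{1,\rho\,x_i^*(u_{\min})\}$ for $i=1,2$.
\end{itemize}
\end{thm}
\begin{pf}
For (i), apply Lemma~\ref{lem_lower} to the input $u\equiv u_{\min}$. Lemmas~\ref{lem_nomargin} and \ref{lem_margin} give the bounds on $x_2$ needed in (ii) and (iii), and \eqref{eq_V} gives those on $x_1$. Finally, $p^+\leq\rho p$, and $V(p^+)\leq\rho q$ because $V(y)/y$ decreases.
\end{pf}

\begin{rem}
By \eqref{eq_z}, $Rp<R-1$. Thus \eqref{cond_M} is exact for every distribution whenever $R\leq2$.
\end{rem}

We now show that (ii) and (iii) cannot be improved.

\begin{thm}\label{thm_neg}
Fix $\gamma>0$ and $\bar x_1=1$. In each of the following situations there are parameters $A_m,A_h,u_{\min},u_{\max}$, with $R>1$, for which $\M$ is degenerate.
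\begin{itemize}
\item[(a)] $T\equiv1/\gamma$, the prevalence $p\in\,]0,1[$ is prescribed, and $\bar x_2<p^+$ is prescribed.
\item[(b)] $P$ is prescribed and not completely positive, and $\bar x_2$ is some cap larger than $p$.
\item[(c)] $T\equiv1/\gamma$, the equilibrium $(q,p)\in\,]0,1[^2$ is prescribed with $p>(1-p)(1-q)$, that is $Rp>1$, and $\bar x_2$ is some cap larger than $p$.
\end{itemize}
In particular, $\rho$ cannot be replaced by a smaller constant in Theorem~\ref{thm_pos}.
\end{thm}
\begin{pf}
In each case we choose a sequence $\Sigma_n$ and contradict the conclusion of Lemma~\ref{lem_fast}. The MRPI of $\Sigma_n$ is then degenerate for all large $n$. Write $m=1/\gamma$. If $T\equiv m$, then $\varphi$ vanishes on $[m,\infty[$, and there
\begin{equation}\label{eq_fixed}
y(t)=\int_{t-m}^tk,\qquad\dot y(t)=k(t)-k(t-m)\ \text{ a.e.}
\end{equation}

(a) Take $\kappa_n=1/n$ and $c_n=\bar x_2$, so that $V\equiv1$ and $\Lambda m=z$. Let $w=w_0$ on $[0,m[$ and $w=1$ afterwards. On $[m,2m]$, \eqref{eq_fixed} gives $\dot y\geq\Lambda(1-y)-\Lambda w_0$. Hence
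\[
y(2m)\geq1-e^{-z}-w_0,
\]
which exceeds $\bar x_2$ for small $w_0$. Choosing $p$ with $p^+=\rho p$ proves the last assertion of the theorem.

(b) Some $r_\lambda$ takes a negative value. By right-continuity it is negative on an interval $[a_1,a_2]$ with $a_1<a_2$. Take $p=\lambda/(\lambda+\gamma)$, $\kappa_n=1/n$ and $c_n=p+1/n$. Then $V\equiv1$, $\Lambda=\lambda$ and $c=p$, and \eqref{eq_red} reads
\[
y+\lambda P*y=\varphi+\lambda P*1-\lambda P*\big((1-w)(1-y)\big).
\]
Let $y_1$ be the solution for $w\equiv1$. Since $\varphi(t)\to0$,
\[
\sigma\hat y_1(\sigma)=\frac{\sigma\hat\varphi(\sigma)+\lambda\hat P(\sigma)}{1+\lambda\hat P(\sigma)}\longrightarrow p\quad\text{as }\sigma\downarrow0.
\]
Thus $\limsup_{t\to\infty}y_1(t)\geq p$. For a given $t>a_2$, let $y$ be the solution with $w=\frac12$ on $[t-a_2,t-a_1]$ and $w=1$ elsewhere. By \eqref{eq_res}, $y-y_1=-r_\lambda*((1-w)(1-y))$. Since $y\leq p$,
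\[
y(t)\geq y_1(t)+\frac{1-p}{2}\int_{a_1}^{a_2}|r_\lambda|.
\]
The last term is positive and independent of $t$, so $y(t)>p$ for a suitable $t$.

(c) Take $\kappa_n=\kappa=p(1-q)/q$ and $c_n=p+1/n$. Every $\Sigma_n$ has equilibrium $(q,p)$ and the same function $g$. Moreover $c=p$, and $\alpha<p$ by \eqref{eq_Rp}.

First let $w\equiv1$, so that $k=g(y)$ and $0<y\leq p$. We claim that $y=p$ from some time on. Choose $0<\mu<\min_{[0,m]}y$. If $y$ first reached $\mu$ at a time $t>m$, then $g(y)\geq\gamma y$ and \eqref{eq_fixed} would give $y(t)>\mu$. Hence $\ell\triangleq\liminf_{t\to\infty}y(t)>0$. As $g$ is continuous and unimodal, \eqref{eq_fixed} gives
\[
\ell\geq m\min\{g(\ell),g(p)\}.
\]
If $\ell<p$, then both $mg(\ell)$ and $mg(p)=p$ exceed $\ell$. So $\ell=p$. Eventually $\alpha\leq y\leq p$, hence $g(y)\geq\gamma p$, and one period later $y\geq p$. This proves the claim.

Fix $t_0\geq m$ such that $y=p$ and $k=\gamma p$ on $[t_0-m,t_0]$. Choose $t_1>t_0$ with $\gamma p(t_1-t_0)<p-\alpha$, which implies $t_1-t_0<m$. On $]t_0,t_1]$, lower $w$ to a value $w_0$ with $\Lambda w_0<\gamma p$. The solution is unchanged up to $t_0$. On $]t_0,t_1]$ we have $-\gamma p\leq\dot y<0$, so $\alpha<y(t_1)<p$.

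On $]t_1,t_1+m]$ we have $k(t-m)\leq\gamma p$. Thus $\dot y\geq g(y)-\gamma p\geq0$ as long as $y\in[\alpha,p]$, and $y$ stays in $[y(t_1),p]$. On this interval $g(y)\geq\gamma p$, strictly so near $t_1$. Now \eqref{eq_fixed} gives $y(t_1+m)>p$, the required contradiction.
\end{pf}

The next result shows that (b) applies to fixed infectious periods, and to every gamma distribution with shape parameter greater than one.

\begin{prop}\label{prop_var}
If $\mathrm{Var}(T)\leq1/\gamma^2$ and $P$ is completely positive, then $T$ is exponential.
\end{prop}
\begin{pf}
Let $\psi=1/\hat P$. By \eqref{eq_mass}, $\lambda/(\lambda+\psi)$ is the Laplace transform of a nonnegative function, and is thus convex. Hence $\lambda\psi/(\lambda+\psi)$ is concave. Letting $\lambda\to\infty$, so is $\psi$. We have $\psi(0)=\gamma$ and $\psi'(0)=\gamma^2\E[T^2]/2\leq1$. Also $\psi(\sigma)/\sigma\to1/P(0)=1$ as $\sigma\to\infty$. Concavity then forces $\psi(\sigma)=\gamma+\sigma$, so $P(a)=e^{-\gamma a}$.
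\end{pf}

\section{Numerical Examples}\label{sec_examples}

We first revisit the dengue example for Cali in \cite{EALS20}, where $A_m=0.076608$, $A_h=0.0722633$, $\gamma=0.1$ and $[u_{\min},u_{\max}]=[0.0333,0.05]$. Here $R\approx1.66$ and
\[
x^*(u_{\min})\approx(0.278,0.167),\quad x^*(u_{\max})\approx(0.0586,0.0406).
\]
Since $R\leq2$, the following holds for every infectious period of mean $10$. Both sets are nondegenerate for the caps $(0.7,0.2)$, only $\A$ is for $(0.15,0.2)$, and neither is for $(0.15,0.04)$. These conclusions of that paper do not depend on the exponential assumption.

Our second example exhibits a rebound without taking limits. Let $T\equiv1$, $A_m=80$, $A_h=4$ and $[u_{\min},u_{\max}]=[20,1000]$, so that $q=p=\frac34$. Start from $\xi^*$, use $u_{\max}$ on $[0,\frac14]$, and then return to $u_{\min}$. The susceptible proportion $S=1-x_2$ obeys
\[
\dot S=j(t-1)-4x_1S.
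\]
On $[0,\frac14]$ we have $S\leq\frac7{16}$ and $\dot x_1\leq80-1000x_1$. It follows that $\int_0^{1/4}x_1\leq0.02075$ and $\int_0^{1/4}j<0.037$.

After the campaign, as long as $S\leq\frac12$, we have $\dot x_1\geq40-60x_1$. This gives $\int_s^t4x_1\geq\frac83(t-s)-\frac2{45}$ for $\frac14\leq s\leq t$. For $t\leq\frac54$, variation of constants yields
\begin{align*}
S(t)\leq0.037+e^{2/45}\Big(&\tfrac7{16}e^{-\frac83(t-\frac14)}\\
&+\tfrac34\int_{1/4}^{\min\{t,1\}}e^{-\frac83(t-s)}ds\Big).
\end{align*}
The bracket never exceeds $\frac7{16}$, so $S<\frac12$ persists. At $t=\frac54$ the bracket is less than $0.1553$, and therefore $x_2(\frac54)>0.8$. Minimal fumigation would have held prevalence at $0.75$ forever, yet one extra campaign breaks the cap $0.8$. By Lemma~\ref{lem_margin}, no schedule from $\xi^*$ can exceed $1-e^{-3}\approx0.950$.

\section{Management of epidemics with the obtained conditions}\label{sec_management}

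In the exponential model, a state that is safe under minimal fumigation is safe under any larger effort. Our results show when a planner who knows only the mean infectious period may still rely on this at the endemic equilibrium. For the model \eqref{eq_model} with $R>1$, if:
\begin{itemize}
\item \eqref{cond_A} fails, then no schedule keeps the caps from an infected state, whatever the distribution.
\item \eqref{cond_A} holds and \eqref{cond_M} fails, then the caps can be kept from some infected states, but minimal fumigation keeps them from none.
\item \eqref{cond_M} holds and $Rp\leq1$, then campaigns from $\xi^*$ may be started and stopped freely.
\item $\bar x\geq(V(p^+),p^+)$, then the same is true for any value of $Rp$.
\item none of the above applies, then minimal fumigation is safe from $\xi^*$, but extra campaigns need not be. They are safe if $P$ is known to be completely positive.
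\end{itemize}

\section{Conclusion}\label{sec_conclusion}

We determined how far the algebraic classification of the capped Ross-Macdonald model extends to general human infectious periods. The viable condition carries over unchanged. The comfortable-viable condition carries over for all parameters exactly when the survival function is completely positive, and in general it needs a margin whose worst-case value is $1.2984\ldots$. Our results decide when the sets contain infected states, and do not describe their boundaries. When $Rp>1$, the least margin for a fully specified parameter set remains to be found, as does the effect of an incubation period in the mosquito.

\end{document}
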